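\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}\medskip}
\newcommand{\Proof}{\noindent{\bf Proof.~~}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cU}{{\mathcal U}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Hearing the Class Sizes: The Inverse Problem of\\ Neural Collapse under Imbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $L$-extended unconstrained feature model with square loss and a bias, the hidden layers of a global minimizer depend on the labels only through the singular values of the centered label matrix. We ask whether these numbers reveal the sizes of the $K$ classes, and at what precision.

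We show the following. (1) At full rank, any one hidden layer determines the class proportions by an explicit formula. (2) If the sample size is unknown, indistinguishable datasets correspond exactly to ideal solutions of the Prouhet--Tarry--Escott problem. (3) The map from proportions to spectrum is linear in global bi-Lipschitz coordinates. This gives the condition number of every distribution with distinct class sizes, up to powers of $K$. (4) The best condition number at imbalance ratio $\rho$ is governed by a Chebyshev polynomial, and it is polynomial in $K$ only when $\rho\gtrsim(K/\log K)^2$. (5) For Zipf class sizes, recovery is polynomially stable if and only if the exponent is at least $2$. (6) For smaller exponents, and for exponential long tails, the spectrum has a blind spot of order $\sqrt K$ consecutive classes. We find its location and its exact limiting shape.
\end{abstract}

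\section{Introduction}\label{sec:intro}
Deep classifiers that are trained past zero training error develop a simple structure in their last layers. Papyan, Han and Donoho \cite{PHD} named it Neural Collapse (NC). On balanced data it means that
\begin{itemize}
\item the features of each class shrink to one point;
\item these points are the vertices of a regular simplex;
\item the classifier aligns with this simplex and selects the nearest vertex.
\end{itemize}

Class sizes are seldom equal in practice, and then the simplex is deformed. Liu \cite{Liu} described the deformation for $L$ linear layers with a bias and the Mean Squared Error (MSE) loss. Let $n_1,\dots,n_K$ be the class sizes, $N$ their sum, $p_k=n_k/N$ and $D=\diag(\sqrt{n_1},\dots,\sqrt{n_K})$. The global minimizers are built from the singular value decomposition of
\[
\hat Y=(I_K-p\one_K^\top)D,
\]
and the squared singular values of $\hat Y$ interlace the class sizes.

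This theory passes from the data to the network. We study the opposite direction and ask, in the manner of Kac \cite{Kac}: \emph{can one hear the class sizes?} The output layer discloses them at once, because its optimal bias is $p$. However, a network is often shared without its output layer. Up to rotations, the remaining weights and the feature covariance then carry only the singular values of $\hat Y$. Interlacing confines each class size to an interval, and the question is how much more the spectrum knows.

Our answer has three parts. First, an exact and complete spectrum determines $p$. Second, the precision needed for this is measured by one explicit number $\Lambda(p)$. It is exponential in $K$ for \emph{every} distribution with distinct class sizes and bounded imbalance ratio, so stable recovery requires severe imbalance. Third, for the usual long-tailed profiles the lost information has a definite location. Under Zipf's law $p_k\propto1/k$, for example, full recovery needs about $K$ bits of each singular value. With polynomially small noise, the median class can lie almost anywhere in its interlacing interval, whereas the classes at the quartiles are confined to a vanishing fraction of theirs.

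Section \ref{sec:related} discusses earlier work and Section \ref{sec:problem} formulates the inverse problem. The theorems are stated in Section \ref{sec:theory} and illustrated in Section \ref{sec:numerical}. Section \ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{Related Works}\label{sec:related}
Most NC theory treats the features as free variables, following Mixon et al.\ \cite{MPP} and Fang et al.\ \cite{Fang}. Tirer and Bruna \cite{TB} and Zhou et al.\ \cite{Zhou} solved the balanced MSE problem. For imbalanced data, Fang et al.\ \cite{Fang} discovered minority collapse, Thrampoulidis et al.\ \cite{SELI} described the max-margin geometry, and Hong and Ling \cite{HL} found collapse thresholds for cross-entropy. Dang et al.\ \cite{Dang} treated deep linear MSE models on imbalanced data without a bias. Liu \cite{Liu} added the bias, proved interlacing, and computed the spectrum when there are two or three different class sizes. Massion et al.\ \cite{MMM} recently allowed arbitrary label encodings and noted that rotating the labels leaves the optimal features unchanged. All of these works concern the forward problem. Inferring properties of a training set from network weights has been studied empirically, for instance in \cite{Ganju}. We know of no earlier identifiability or stability result of this kind for collapsed networks.

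Several of our tools are classical. The matrix $\hat Y\hat Y^\top$ is a multinomial covariance, whose characteristic equation is known \cite{Watson,WN}; identity \eqref{eq:key} below is a rewriting of that equation. It turns our question into recovering a real-rooted polynomial from its derivative. Real-rooted antiderivatives are discussed in \cite{Kostov}. That a polynomial with real critical points is determined, up to an affine change of variable, by freely prescribed critical values goes back to MacLane and Davis; see \cite{EY} and \cite[Appendix A]{MT}. The bijections in Theorem \ref{theo:linear} are instances of this fact, and our contribution there is the uniform Lipschitz bounds. Theorem \ref{theo:ratio} uses Chebyshev's alternation argument. The arctangent law \eqref{eq:tau} is familiar from the motion of roots under differentiation \cite{Stein}.

\section{Problem Setup}\label{sec:problem}
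Let $K\ge3$ and $n_1\ge\dots\ge n_K>0$, and let $Y\in\R^{K\times N}$ be the one-hot label matrix. The $L$-extended unconstrained feature model of \cite{Liu} minimizes
\begin{equation}\label{eq:model}
\frac1{2N}\|W_L\cdots W_1H+b\one_N^\top-Y\|_F^2+\frac{\lambda_0}2\|H\|_F^2+\frac12\sum_{l=1}^L\lambda_l\|W_l\|_F^2
\end{equation}
over $H\in\R^{d_0\times N}$, $W_l\in\R^{d_l\times d_{l-1}}$ with $d_L=K$, and $b\in\R^K$. All $\lambda_l$ are positive, and $\lambda=(\lambda_0\cdots\lambda_L)^{1/(L+1)}$.

\begin{definition}[Headless network]
The headless network of $(W_L,\dots,W_1,H,b)$ is the tuple $(HH^\top,W_1,\dots,W_{L-1})$. It is called optimal if it comes from a global minimizer.
\end{definition}

As in \cite{Liu}, one may replace \eqref{eq:model} by
\begin{equation}\label{eq:reduced}
\frac1{2N}\|W_L\cdots W_1W_0-\hat Y\|_F^2+\frac12\sum_{l=0}^L\lambda_l\|W_l\|_F^2,\qquad W_0\in\R^{d_0\times K},
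\end{equation}
with $W_0W_0^\top$ in place of $HH^\top$; see Subsection \ref{proof:exact}. This form makes sense for real class sizes. Accordingly, a \emph{distribution} is any real vector with $p_1\ge\dots\ge p_K>0$ and $\sum_kp_k=1$.

Let $\kappa_1\ge\dots\ge\kappa_{K-1}>\kappa_K=0$ be the singular values of $\hat Y$. The \emph{spectrum} of $p$ is $\mu(p)=(\mu_1,\dots,\mu_{K-1})$, where $\mu_j=\kappa_j^2/N$. These are the nonzero eigenvalues of $\hat Y\hat Y^\top/N=\diag(p)-pp^\top$. Put
\[
R_p(x)=\prod_{k=1}^K(1-p_kx),\qquad x_k=\frac1{p_k},\qquad y_j=\frac1{\mu_j},\qquad x_0=y_0=0 .
\]
The matrix determinant lemma and $\sum_kp_k=1$ give
\begin{equation}\label{eq:key}
\prod_{j=1}^{K-1}(1-\mu_jx)=R_p(x)\Big(1+\sum_k\frac{p_k^2x}{1-p_kx}\Big)=R_p(x)\sum_k\frac{p_k}{1-p_kx}=-R_p'(x).
\end{equation}
Thus the $y_j$ are the critical points of $R_p$, and $x_j\le y_j\le x_{j+1}$.

\begin{definition}[Heights and areas]
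The heights of $p$ are $v_0=1$ and
\[
v_j(p)=(-1)^jR_p(y_j)=\max_{[x_j,x_{j+1}]}|R_p|,\qquad 1\le j\le K-1.
\]
The areas of a vector $\mu_1\ge\dots\ge\mu_{K-1}>0$ are
\[
a_j(\mu)=\int_{y_{j-1}}^{y_j}\prod_{i=1}^{K-1}|1-\mu_ix|\,dx,\qquad 1\le j\le K-1.
\]
\end{definition}
We have $v_j=0$ exactly when $p_j=p_{j+1}$. Integrating \eqref{eq:key} gives
\begin{equation}\label{eq:linear}
a_j(\mu(p))=v_{j-1}(p)+v_j(p).
\end{equation}

Let $\cP$ be the set of distributions with distinct entries, and $\cM$ the set of strictly decreasing positive vectors of length $K-1$. For strictly decreasing positive vectors $z,z'$ of equal length we measure errors relative to the gaps:
\[
\dist(z,z')=\max_j\left|\log\frac{1/z'_j-1/z'_{j-1}}{1/z_j-1/z_{j-1}}\right|,\qquad 1/z_0=1/z_0'=0 .
\]
This distance dominates the relative error $\max_j|\log(z_j'/z_j)|$. For small perturbations it exceeds that error by at most a constant divided by the smallest relative gap. The distributions that cannot be told from $p\in\cP$ at precision $\eps$ form the set
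\[
\cU(p,\eps)=\{q\in\cP:\ \dist(\mu(p),\mu(q))\le\eps\}.
\]

\section{Theoretical Analysis}\label{sec:theory}
We begin with exact spectra, then treat noisy spectra of arbitrary distributions, and finally specialize to long-tailed data.

\subsection{Exact Recovery}
\begin{theo}\label{theo:exact}
At a global minimizer of \eqref{eq:reduced}, the matrices $\sqrt{\lambda_l/\lambda}\,W_l$, $0\le l\le L$, share their nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, and
\begin{equation}\label{eq:kappa}
\kappa_j=\sigma_j^{L+1}+N\lambda\,\sigma_j^{1-L},\qquad 1\le j\le r .
\end{equation}
The set of optimal headless networks depends only on $\kappa$, the widths and the products $N\lambda_l$. For fixed $N$, widths and penalties, the following hold.
\begin{itemize}
\item[(i)] If $r=K-1$, the headless network determines $p$: the numbers $1/p_k$ are the roots of
\[
1-\int_0^x\prod_{j=1}^{K-1}(1-\mu_jt)\,dt .
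\]
This case occurs whenever all widths are at least $K-1$ and $\lambda$ is small enough.
\item[(ii)] If $r<K-1$ and $p\in\cP$, the same headless network is optimal for a $(K-1-r)$-parameter family of distributions.
\item[(iii)] Every headless network that is optimal for $q$ can be completed to a point whose objective for $p$ is within $\|\mu(p)-\mu(q)\|_1$ of the minimum.
\end{itemize}
\end{theo}
\Proof See Subsection \ref{proof:exact}. \eproof

Formula \eqref{eq:kappa} restates the forward analysis of \cite{Dang,Liu}. Part (i) uses $N$ to pass from $\kappa$ to $\mu$. The next theorem describes what is lost without this scale. An \emph{ideal Prouhet--Tarry--Escott solution of size $K$} is a pair of different multisets of $K$ integers whose power sums agree in degrees $1,\dots,K-1$.

\begin{theo}\label{theo:twins}
\begin{itemize}
\item[(i)] Let $p$ be a distribution. A distribution $q$ with $\mu(q)=(1-c)\mu(p)$ exists if and only if $c<1$ and $(-1)^jc\le v_j(p)$ for $1\le j\le K-1$. It is given by
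\begin{equation}\label{eq:twin}
R_q(x)=\frac{R_p((1-c)x)-c}{1-c},
\end{equation}
and $q_j=q_{j+1}$ exactly when $(-1)^jc=v_j(p)$. Hence the ratios of the $\kappa_j$ determine $p$ if and only if $p_j=p_{j+1}$ for some odd $j$ and for some even $j$.
\item[(ii)] Two lists of class sizes $n,n'$ give the same $\kappa$ if and only if $\sum_kn_k^{-i}=\sum_k(n_k')^{-i}$ for $i=1,\dots,K-1$. Two different integer lists of this kind exist if and only if there is an ideal Prouhet--Tarry--Escott solution of size $K$.
\end{itemize}
\end{theo}
\Proof See Subsection \ref{proof:twins}. \eproof

Ideal solutions are known for $K\le10$ and $K=12$ \cite{BLP}; their existence for all $K$ is a classical problem that we do not address. We call the distribution \eqref{eq:twin} the \emph{$c$-twin} of $p$. Since $\sum_j\mu_j<1$, its optimal headless networks are $|c|$-optimal for $p$, by Theorem \ref{theo:exact}(iii).

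\subsection{Stability of the Recovery}
By \eqref{eq:linear}, the map from $p$ to its spectrum is affine when written in heights and areas. The next theorem shows that these coordinates distort distances by at most $O(K)$, however uneven or clustered the class sizes are. Logarithms of vectors are taken entrywise.

\begin{theo}\label{theo:linear}
The maps $v:\cP\to(0,\infty)^{K-1}$ and $a:\cM\to(0,\infty)^{K-1}$ are bijections, and
\begin{align}
\frac1{2K}\|\log v(p)-\log v(q)\|_\infty&\le\dist(p,q)\le2\,\|\log v(p)-\log v(q)\|_\infty,\label{eq:lipv}\\
\frac1{2K}\|\log a(\mu)-\log a(\mu')\|_\infty&\le\dist(\mu,\mu')\le4K\,\|\log a(\mu)-\log a(\mu')\|_\infty.\label{eq:lipa}
\end{align}
\end{theo}
\Proof See Subsection \ref{proof:linear}. \eproof

The only serious source of instability is therefore cancellation in the recursion $v_j=a_j-v_{j-1}$. For $p\in\cP$ we measure it by
\[
\Lambda(p)=\max_{1\le j\le K-1}\frac{a_1+\dots+a_j}{v_j}=\max_{1\le j\le K-1}\frac{1+2v_1+\dots+2v_{j-1}+v_j}{v_j}.
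\]

\begin{theo}\label{theo:cond}
Let $p\in\cP$ and $\Lambda=\Lambda(p)$. If $0<\eps\le1/(8K\Lambda)$, then
\[
\frac{\Lambda\eps}{16K^2}\le\sup_{q\in\cU(p,\eps)}\dist(p,q)\le16K\Lambda\eps .
\]
If $8K/\Lambda\le\eps\le1$, the supremum is infinite.
\end{theo}
\Proof See Subsection \ref{proof:cond}. \eproof

So $\Lambda$ is the condition number of the inverse problem, up to powers of $K$. We next find its least value at a given imbalance ratio. Let $T_K$ be the Chebyshev polynomial, $T_K(\cos w)=\cos Kw$.

\begin{theo}\label{theo:ratio}
Let $\rho>1$ and $T=T_K\big(\frac{\rho+1}{\rho-1}\cos\frac{\pi}{2K}\big)$. Then
\[
T+1\le\inf\{\Lambda(p):\ p\in\cP,\ p_1/p_K=\rho\}\le T+2K-3 .
\]
If $T>1$, every $p\in\cP$ with $p_1/p_K=\rho$ has a $c$-twin with $|c|\le1/T$ in which two classes have equal size.
\end{theo}
\Proof See Subsection \ref{proof:ratio}. \eproof

For $\rho=o(K^2)$ we have $\log T\sim K\log\frac{\sqrt\rho+1}{\sqrt\rho-1}$, which is about $2K/\sqrt\rho$ for large $\rho$. Polynomially stable recovery is thus possible for some distribution of ratio $\rho$ exactly when $\rho\gtrsim(K/\log K)^2$.

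\subsection{The Blind Spot of Long-Tailed Data}
\begin{definition}[Long-tailed profiles]
Let $p_k\propto1/\phi(k/K)$. The Zipf profile has $\phi(s)=s^\alpha$ with $\alpha>0$, and the exponential profile has $\phi(s)=\rho^s$ with $\rho>1$. The potential of the profile is
\[
V(s)=\int_0^1\log\left|1-\frac{\phi(s)}{\phi(u)}\right|du,\qquad0\le s\le1 .
\]
\end{definition}
From here on the profile is fixed, $K\to\infty$, and implied constants may depend on $\alpha$ or $\rho$.

\begin{theo}\label{theo:tail}
\begin{itemize}
\item[(i)] For a Zipf profile with $\alpha\ge2$, we have $\Lambda(p)\le K^{O(1)}$.
\item[(ii)] For a Zipf profile with $\alpha<2$, and for every exponential profile, $V$ has a unique minimizer $\theta\in(0,1)$. It satisfies $V(\theta)<0<V''(\theta)$ and
\[
\log\Lambda(p)=K|V(\theta)|+O(\log K).
\]
In the Zipf case, $\theta$ solves ${\rm p.v.}\int_0^{1/\theta}\frac{dw}{1-w^\alpha}=0$, and $V(\theta)=\log(1-\theta^\alpha)$. In the exponential case, $\rho^{-\theta}=(1+\rho^{-1})/2$.
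\end{itemize}
\end{theo}
\Proof See Subsection \ref{proof:tail}. \eproof

Interlacing places $p_k$ in an interval of length $\mu_{k-1}-\mu_k$. Our last theorem computes the fraction of this interval that remains uncertain when the whole spectrum is used.

\begin{theo}\label{theo:blind}
Consider a profile as in Theorem \ref{theo:tail}(ii). Let $\eps=\eps_K$ satisfy $e^{-\zeta K}\le\eps=o(K^{-3/2})$ for some constant $0<\zeta<|V(\theta)|$. Suppose that $k/K$ stays in a compact subset of $(0,1)$ and that
\[
(k-\theta K)\sqrt{V''(\theta)/K}\to z\in[-\infty,\infty].
\]
Then
\[
\frac{\sup_{q\in\cU(p,\eps)}q_k-\inf_{q\in\cU(p,\eps)}q_k}{\mu_{k-1}-\mu_k}\longrightarrow\frac2\pi\arcsin\big(e^{-z^2/2}\big).
\]
\end{theo}
\Proof See Subsection \ref{proof:blind}. \eproof

At $z=0$ the limit is $1$, so no method improves asymptotically on interlacing there. At $z=\pm\infty$ it is $0$. The shape does not change as the precision improves from polynomial to exponential. The bound on $\zeta$ is sharp: if $\eps\le e^{-\zeta K}$ with $\zeta>|V(\theta)|$, then Theorem \ref{theo:cond} recovers every class with exponentially small relative error.

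For Zipf's law ($\alpha=1$) we get $\theta=1/2$, $V''(\theta)=4$ and $\Lambda=2^{K+O(\log K)}$. The blind spot moves to the head as $\alpha\uparrow2$. For the exponential profile it lies at the classes whose size is the average of the largest and the smallest.

\section{Numerical Examples}\label{sec:numerical}
The following values are evaluations of our formulas; no network was trained.
\begin{itemize}
\item {\bf Equal spectra.} The multisets $\{1,4,4\}$ and $\{2,2,5\}$ have equal sums and equal sums of squares. Dividing $20$ by their entries gives the class sizes $(20,5,5)$ and $(10,10,4)$. Both have $(\kappa_1^2,\kappa_2^2)=(10,5)$. With equal products $N\lambda_l$, they have the same optimal headless networks at every depth.
\item {\bf The datasets of \cite{Liu}.} The CIFAR10 subset used there has two classes of each of the sizes $500,400,300,200,100$. Thus $R_p(30w)=\prod_{i=1}^5(1-iw)^2$, and the smallest even height is $v_2\approx3.2\times10^{-6}$. The $v_2$-twin has class sizes approximately
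\[
(519,\ 453,\ 453,\ 370,\ 314,\ 291,\ 201,\ 199,\ 100,\ 100).
\]
One class grows by $13\%$, yet before rounding each $\kappa_j^2$ changes by about three parts in a million. The EMNIST subset has five equal classes, so by Theorem \ref{theo:twins} it has no twin other than itself.
\item {\bf One hundred classes.} For $K=100$ and $\rho=100$, Theorem \ref{theo:ratio} gives $\Lambda>2\times10^8$ for every choice of distinct class sizes.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
At full rank, the hidden layers of an optimal network determine the class proportions. The required precision is $1/\Lambda(p)$, up to powers of $K$. It is exponentially fine whenever the imbalance ratio is bounded, and for Zipf data it changes from exponential to polynomial at exponent $2$. Below that exponent the spectrum has a blind spot with an explicit center, width and shape.

Three limitations remain. (1) The stability results concern distinct, real class proportions. An observer who knows $N$ could use integrality as side information, which we have not analyzed. (2) At deficient rank we prove non-uniqueness but do not determine its extent. (3) We treat only the square loss with linear final layers.

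\appendix
\section{Auxiliary Lemmas}
The first lemma is Hadamard's classical global inverse function theorem. Its Lipschitz bound follows by lifting line segments.

\begin{lem}\label{lem:hadamard}
Let $X$ be a connected smooth $m$-dimensional submanifold of $\R^{m'}$, without boundary and closed as a subset. Let $\Phi:X\to\R^m$ be smooth, with $\|\xi\|_\infty\le C\|d\Phi(\xi)\|_\infty$ for every tangent vector $\xi$. Then $\Phi$ is a bijection, and $\Phi^{-1}$ is $C$-Lipschitz in the sup norms.
\end{lem}

\begin{lem}\label{lem:psi}
Let $z,z'$ be strictly decreasing positive vectors of length $m$ with $\dist(z,z')\le\eps$. Let $\psi$ be the piecewise linear map on $[0,1/z_m]$ with $\psi(0)=0$ and $\psi(1/z_j)=1/z_j'$. Then all difference quotients of $\psi$ lie in $[e^{-\eps},e^\eps]$, and
\[
\prod_j(1-z_j'\psi(x))=h(x)\prod_j(1-z_jx)\quad\text{with}\quad e^{-2m\eps}\le h(x)\le e^{2m\eps}.
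\]
\end{lem}
\Proof
The slopes of $\psi$ lie in $[e^{-\eps},e^\eps]$ by the definition of $\dist$, and hence so do its difference quotients. Moreover,
\[
\frac{1-z_j'\psi(x)}{1-z_jx}=\frac{\psi(1/z_j)-\psi(x)}{1/z_j-x}\cdot\frac{1/z_j-0}{\psi(1/z_j)-\psi(0)}
\]
is a ratio of two difference quotients.
\eproof

\begin{lem}\label{lem:asym}
For a Zipf or exponential profile, let $x(t)=x_K\,\phi(t/K)/\phi(1)$, so that $x(k)=x_k$. There is a smooth function $U$ on $[1,K]$ such that
\[
R_p(x(t))=e^{U(t)}\sin\pi t,\qquad U(t)=KV(t/K)+O(\log K)
\]
uniformly. Also $U'(t)=V'(t/K)+O(1/K)$, uniformly for $t/K$ in a compact subset of $(0,1)$.
\end{lem}
\Proof
Put $s=t/K$ and $g(s,u)=\log\frac{1-\phi(s)/\phi(u)}{1-s/u}$, which is smooth on $(0,1]^2$. The reflection formula gives $\prod_{k\le K}(1-t/k)=\frac{\Gamma(t)\Gamma(K+1-t)}{\pi K!}\sin\pi t$. Therefore
\begin{align*}
U(t)&=\log\frac{\Gamma(t)\Gamma(K+1-t)}{\pi K!}+\sum_{k=1}^Kg(s,k/K),\\
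V(s)&=s\log s+(1-s)\log(1-s)+\int_0^1g(s,u)\,du .
\end{align*}
By Stirling's formula, the first term of $U$ is $K[s\log s+(1-s)\log(1-s)]+O(\log K)$. Its $t$-derivative is $\log\frac s{1-s}+O(1/K)$ on compact sets of $s$. It remains to compare the sum with the integral.

For the exponential profile, $g(s,u)-\log u$ is smooth on $[0,1]^2$. For the Zipf profile, $g(s,u)=G(s/u)$ with $G(w)=\log\frac{w^\alpha-1}{w-1}$. This function is monotone because $w^\alpha$ is convex or concave, and $|G(w)|=O(\log(2+w))$. In both cases
\[
\Big|\sum_kg(s,k/K)-K\int_0^1g\,du\Big|\le{\rm Var}_{[1/K,1]}\,g(s,\cdot)+|g(s,1/K)|+K\int_0^{1/K}|g|\,du=O(\log K).
\]
Next, $\partial_sg(s,\cdot)$ is bounded and of bounded variation on $(0,1]$, uniformly on compact sets of $s$. This is clear for the exponential profile. For the Zipf profile,
\[
s\,\partial_sg=\frac{\alpha w^\alpha}{w^\alpha-1}-\frac w{w-1},\qquad w=s/u,
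\]
which is smooth for $w>0$ and is a difference of bounded monotone functions for $w\ge2$. Hence $\frac1K\sum_k\partial_sg(s,k/K)=\int_0^1\partial_sg\,du+O(1/K)$.
\eproof

\section{Technical Details in Proof}
\subsection{Proof of Theorem \ref{theo:exact}}\label{proof:exact}
\Proof
We first justify \eqref{eq:reduced}. Let $\Pi=I_N-\one_N\one_N^\top/N$ and $S=D^{-1}Y$. Then $SS^\top=I_K$ and $Y\Pi=Y-p\one_N^\top=\hat YS$. Given a point of \eqref{eq:model}, put $W_0=H\Pi S^\top$. Multiplying the residual on the right by the contraction $\Pi S^\top$ gives the residual of \eqref{eq:reduced}, and $W_0W_0^\top\preceq HH^\top$. So the objective does not increase, and it decreases unless $W_0W_0^\top=HH^\top$. Conversely, $H=W_0S$ and $b=p$ reproduce the value of \eqref{eq:reduced}. The two problems thus have the same minimum and the same optimal headless networks.

Let $B_l=\sqrt{\lambda_l/\lambda}\,W_l$. Call a point balanced if $B_l^\top B_l=B_{l-1}B_{l-1}^\top$ for $1\le l\le L$. Every critical point is balanced: multiply the gradient in $W_l$ by $W_l^\top$ on the left, multiply the gradient in $W_{l-1}$ by $W_{l-1}^\top$ on the right, and subtract. At a balanced point the $B_l$ share their nonzero singular values, which we pad with zeros to $\sigma\in\R^K$. The product $Z=W_L\cdots W_0=B_L\cdots B_0$ satisfies $ZZ^\top=(B_LB_L^\top)^{L+1}$. By von Neumann's trace inequality the objective is at least
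\[
F_\kappa(\sigma)=\frac1{2N}\sum_j(\sigma_j^{L+1}-\kappa_j)^2+\frac{(L+1)\lambda}2\sum_j\sigma_j^2 .
\]
Equality is reached by replacing $W_L$ and $W_0$ with $OW_L$ and $W_0O'$ for suitable orthogonal $O,O'$. This does not change the headless network. Diagonal matrices realize every nonincreasing $\sigma\ge0$ with at most $\min_ld_l$ nonzero entries. Hence the optimal headless networks are exactly those of balanced points whose $\sigma$ minimizes $F_\kappa$ among such vectors. This description involves only $\kappa$, the widths and the products $N\lambda_l$.

Sorting $\sigma$ does not increase $F_\kappa$, so each positive $\sigma_j$ may be varied freely. The equation $\partial_jF_\kappa=0$ is \eqref{eq:kappa}. In particular $r\le K-1$, and $\sigma_j^{L+1}\le\kappa_j$ for all $j$.

(i) By \eqref{eq:key} and $R_p(0)=1$, the displayed polynomial is $R_p$. If all widths are at least $K-1$, then $\min F_\kappa\to0$ as $\lambda\to0$, while $\sigma_{K-1}=0$ forces $F_\kappa\ge\kappa_{K-1}^2/(2N)$.

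(ii) Simple real roots persist under small real perturbations. So the formula in (i) shows that every $\mu'$ near $\mu(p)$ is the spectrum of a distribution. Keep $\kappa_j'=\kappa_j$ for $j\le r$, and slightly decrease $\kappa_j$ for $r<j\le K-1$. Then
\[
F_{\kappa'}(\tilde\sigma)-F_\kappa(\tilde\sigma)={\rm const}+\frac1N\sum_{j>r}(\kappa_j-\kappa_j')\tilde\sigma_j^{L+1}
\]
is minimized at $\tilde\sigma=\sigma$. Hence $\sigma$ also minimizes $F_{\kappa'}$.

(iii) Let $\sigma$ and $\sigma'$ minimize $F_\kappa$ and $F_{\kappa'}$, where $\kappa'$ belongs to $q$. Adding $F_{\kappa'}(\sigma)-F_{\kappa'}(\sigma')\ge0$ gives
\[
F_\kappa(\sigma')-F_\kappa(\sigma)\le\frac1N\sum_j\big(\sigma_j^{L+1}-(\sigma_j')^{L+1}\big)(\kappa_j-\kappa_j')\le\frac1N\sum_j(\kappa_j+\kappa_j')|\kappa_j-\kappa_j'|,
\]
and the last expression is $\|\mu(p)-\mu(q)\|_1$.
\eproof

\subsection{Proof of Theorem \ref{theo:twins}}\label{proof:twins}
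\Proof
(i) Suppose that $\mu(q)=(1-c)\mu(p)$. Then $c<1$, and \eqref{eq:key} gives $R_q'(x)=R_p'((1-c)x)$. Integration yields \eqref{eq:twin}, so
\[
v_j(q)=\frac{v_j(p)-(-1)^jc}{1-c}.
\]
This proves necessity and the criterion for $q_j=q_{j+1}$.

Conversely, let $c\ne0$ satisfy the conditions. Then no two consecutive heights vanish, so the $y_j$ are distinct. By the sign conditions, $R_p-c$ has a zero in each of the $K$ intervals $(0,y_1]$, $[y_1,y_2],\dots,[y_{K-1},\infty)$. A zero shared by two intervals is a critical point, hence double. So the right side of \eqref{eq:twin} has $K$ positive zeros. Its value at $0$ is $1$ and its derivative there is $-1$, so it equals $R_q$ for a distribution $q$. Finally, $c=0$ is the only admissible value exactly when an odd height and an even height vanish.

(ii) By \eqref{eq:key}, the numbers $\kappa_j^{-2}$, $j<K$, are the critical points of $\prod_k(x-1/n_k)$. Two monic polynomials of degree $K$ have the same critical points exactly when they differ by a constant. By Newton's identities, this means that the first $K-1$ power sums of their roots agree. Clearing denominators turns two such integer lists into an ideal solution. Conversely, an ideal solution stays ideal under translation, so its entries may be assumed positive. Dividing a common multiple of all entries by each entry gives two lists of class sizes.
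\eproof

\subsection{Proof of Theorem \ref{theo:linear}}\label{proof:linear}
\Proof
The left inequality in \eqref{eq:lipv} follows from Lemma \ref{lem:psi} with $m=K$, since $v_j=\max_{[x_j,x_{j+1}]}|R_p|$. For the left inequality in \eqref{eq:lipa}, apply the lemma with $m=K-1$ and substitute $\psi$ in the integral. This gives the constant $2(K-1)+1\le2K$.

For the other claims we use the coordinates $\gamma_k=\log(x_k-x_{k-1})$ on $\cP$ and $\gamma_j=\log(y_j-y_{j-1})$ on $\cM$. In them $\dist$ is the sup distance, $\cM$ is $\R^{K-1}$, and $\cP$ is the closed connected hypersurface $\sum_k1/x_k=1$ of $\R^K$. By Lemma \ref{lem:hadamard} it suffices to bound tangent vectors. Dots denote derivatives along a tangent vector.

\medskip\noindent{\bf Heights.}
Let $u_j(x)=c_jy_j/(y_j-x)$, with $c_j>0$ chosen so that $\sum_{k=1}^Ku_j(x_k)^2=1$. Since $R_p'(y_j)=0$, we have $\sum_{k=1}^K(y_j-x_k)^{-1}=0$. By partial fractions, the $K-1$ vectors $(u_j(x_k))_{k=1}^K$ together with $\one_K/\sqrt K$ form an orthonormal basis. Consequently
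\begin{equation}\label{eq:rows}
\sum_ju_j(x_k)^2\le1,\qquad0\le k\le K,
\end{equation}
where the case $k=0$ follows from $0<u_j(0)<u_j(x_1)$. Also
\[
\sum_kp_ku_j(x_k)=c_j\sum_k\Big(\frac1{x_k}+\frac1{y_j-x_k}\Big)=c_j .
\]
Put $\xi_k=\dot p_k/p_k=-\dot x_k/x_k$ and $\beta_j=\dot v_j/v_j$. The motion of $y_j$ does not contribute to $\dot v_j$, so $\beta_j=\sum_k\xi_ky_j/(y_j-x_k)$. Expanding $\xi$ in the orthonormal basis gives $\xi_k={\rm const}+\sum_jc_j\beta_ju_j(x_k)$. The constraint $\sum_kp_k\xi_k=0$ shows that the constant is $-\sum_jc_j^2\beta_j$. Therefore
\[
\dot x_k=-\sum_j\beta_jc_j^2\frac{x_k^2}{y_j-x_k},
\]
and this also holds for $k=0$. Since $\frac{x^2}{y-x}=\frac{y^2}{y-x}-y-x$, we obtain
\[
\dot\gamma_k=\frac{\dot x_k-\dot x_{k-1}}{x_k-x_{k-1}}=\sum_j\beta_j\big(u_j(0)^2-u_j(x_k)u_j(x_{k-1})\big).
\]
By \eqref{eq:rows} and the Cauchy--Schwarz inequality, $\|\dot\gamma\|_\infty\le2\|\beta\|_\infty$.

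\medskip\noindent{\bf Areas.}
Let $Q(x)=\prod_j(1-x/y_j)$. Tangent vectors of $\cM$ correspond to polynomials $\dot Q$ of degree at most $K-1$ with $\dot Q(0)=0$, and
\[
\dot y_j=-\frac{\dot Q(y_j)}{Q'(y_j)},\qquad\dot a_j=(-1)^{j-1}\int_{y_{j-1}}^{y_j}\dot Q\,dx .
\]
Fix $l$. We construct a tangent vector with $\dot a_j/a_j=\delta_{jl}$ and $\|\dot\gamma\|_\infty\le4$. These $K-1$ vectors form a basis of the tangent space, so the constant $4K$ follows by linearity.

Put $\omega(x)=x^2Q(x)$ and
\[
E(x)=\sum_{j\ge l}\frac{\omega(x)}{\omega'(y_j)(x-y_j)} .
\]
This polynomial has degree at most $K$ and a zero of order at least two at $0$. Its value at $y_j$ is $1$ for $j\ge l$ and $0$ for $j<l$. So $\dot Q=(-1)^{l-1}a_lE'$ has the required $\dot a$.

Choose $z_l\in(y_{l-1},y_l)$ and orient the line ${\rm Re}\,z=z_l$ upwards. Closing the contour to the right gives, for real $x\ne z_l$,
\[
E(x)=\one_{\{x>z_l\}}+\frac{\omega(x)}{2\pi{\rm i}}\int_{{\rm Re}\,z=z_l}\frac{dz}{\omega(z)(z-x)} .
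\]
Differentiate at $x=y_j$ and use $\omega'(y_j)=y_j^2Q'(y_j)$. The result is
\[
\dot y_j=\frac{(-1)^la_l}{2\pi{\rm i}}\int_{{\rm Re}\,z=z_l}\frac{y_j^2}{z^2(z-y_j)}\frac{dz}{Q(z)},
\]
which also holds for $j=0$. Since $\frac{y^2}{z^2(z-y)}=\frac1{z-y}-\frac1z-\frac y{z^2}$,
\[
\dot\gamma_j=\frac{(-1)^la_l}{2\pi{\rm i}}\int_{{\rm Re}\,z=z_l}\Big(\frac1{(z-y_j)(z-y_{j-1})}-\frac1{z^2}\Big)\frac{dz}{Q(z)} .
\]
Let $\delta=\min_{0\le j\le K-1}|z_l-y_j|$. The zeros of $Q$ are real, so $|Q(z)|\ge|Q(z_l)|$ on the line. Thus
\[
|\dot\gamma_j|\le\frac{a_l}{2\pi|Q(z_l)|}\int_\R\frac{2\,ds}{\delta^2+s^2}=\frac{a_l}{\delta|Q(z_l)|}.
\]
It remains to choose $z_l$ so that the right side is at most $4$.

For $l=1$, let $m_1=\sum_j\mu_j$ and $z_1=1/(2m_1)$. On $[0,y_1]$ we have $1-m_1x\le Q(x)\le e^{-m_1x}$, and $y_1\ge1/m_1$. Hence $a_1\le1/m_1$, $Q(z_1)\ge1/2$ and $\delta=1/(2m_1)$, as needed.

For $l\ge2$, let $z_l$ maximize $|Q|$ on $[y_{l-1},y_l]$. The numbers $b_j=1/(z_l-y_j)$, $j\ge1$, sum to zero, and one of them, say $b$, has modulus $1/\delta$. For $z_l+s$ in this interval, every factor $(1+sb_j)e^{-sb_j}$ lies in $[0,1]$. Therefore
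\[
\frac{Q(z_l+s)}{Q(z_l)}=\prod_j(1+sb_j)e^{-sb_j}\le(1+sb)e^{-sb}.
\]
As $\int_{-1}^\infty(1+w)e^{-w}dw=e$, we conclude that $a_l\le e\,\delta|Q(z_l)|$.
\eproof

\subsection{Proof of Theorem \ref{theo:cond}}\label{proof:cond}
\Proof
Write $A_j=a_1+\dots+a_j$ and $A_0=0$, and mark the heights and areas of $q$ with primes.

Let $\eps\le1/(8K\Lambda)$ and $q\in\cU(p,\eps)$. Since $\Lambda\ge1$, \eqref{eq:lipa} gives $|a_j'-a_j|\le(e^{2K\eps}-1)a_j\le4K\eps a_j$. By \eqref{eq:linear} and $v_0'=v_0$,
\[
|v_j'-v_j|\le4K\eps A_j\le4K\Lambda\eps\,v_j\le v_j/2 .
\]
So $|\log(v_j'/v_j)|\le8K\Lambda\eps$, and \eqref{eq:lipv} gives the upper bound.

For the lower bounds, let $j$ attain the maximum defining $\Lambda$, and let $0<\eta<\min(1/2,1/\Lambda)$. The numbers $v_i'=v_i-(-1)^{i-j}\eta A_i$ are positive. By Theorem \ref{theo:linear} they are the heights of some $q\in\cP$. Its areas are $a_i'=(1-(-1)^{i-j}\eta)a_i$, and $v_j'=(1-\eta\Lambda)v_j$. Hence
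\[
\dist(\mu(p),\mu(q))\le8K\eta,\qquad\dist(p,q)\ge\frac{|\log(1-\eta\Lambda)|}{2K}\ge\frac{\eta\Lambda}{2K}.
\]
Take $\eta=\eps/(8K)$ for the first assertion, and let $\eta\uparrow1/\Lambda$ for the second.
\eproof

\subsection{Proof of Theorem \ref{theo:ratio}}\label{proof:ratio}
\Proof
Let $p\in\cP$ satisfy $x_K/x_1=\rho$, and define
\[
S(x)=T_K\Big(\frac{x_1+x_K-2x}{x_K-x_1}\cos\frac\pi{2K}\Big).
\]
The extreme zeros of $S$ are $x_1$ and $x_K$. Moreover $|S|\le1$ on $[x_1,x_K]$ and $S(0)=T>0$.

Suppose that $v_j>1/T$ for all $j\ge1$. Then $R_p-S/T$ alternates strictly in sign at $y_1,\dots,y_{K-1}$, so it has $K-2$ zeros between these points. It also vanishes at $0$, $x_1$ and $x_K$. This is impossible for a nonzero polynomial of degree at most $K$.

Hence a smallest height $v_j$ with $j\ge1$ satisfies $v_j\le1/T$, and $\Lambda\ge(1+v_j)/v_j\ge T+1$. If $T>1$, then $c=(-1)^jv_j$ is admissible in Theorem \ref{theo:twins}, and the twin has $q_j=q_{j+1}$.

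For the upper bound, take the distribution proportional to the reciprocals of the zeros of $S$. Its ratio is $\rho$, and its polynomial is $S/T$ up to a dilation of $x$. So $v_1=\dots=v_{K-1}=1/T$ and $\Lambda=T+2K-3$.
\eproof

\subsection{Proof of Theorem \ref{theo:tail}}\label{proof:tail}
\Proof
For the Zipf profile, $V(s)=s\int_0^{1/s}\log|1-w^{-\alpha}|\,dw$, which is continuous on $[0,1]$ with $V(0)=0$. Differentiation and integration by parts give
\[
V'(s)=\frac{V(s)-\log(1-s^\alpha)}s=\alpha\,{\rm p.v.}\!\int_0^{1/s}\frac{dw}{1-w^\alpha},\qquad V''(s)=\frac{\alpha s^{\alpha-2}}{1-s^\alpha}>0 .
\]
Thus $V'(1-)=+\infty$. If $\alpha\le1$, then $V'(0+)=-\infty$. If $\alpha>1$, Euler's integral ${\rm p.v.}\int_0^\infty\frac{x^{1/\alpha-1}}{1-x}dx=\pi\cot(\pi/\alpha)$ gives $V'(0+)=\pi\cot(\pi/\alpha)$. So $V$ is increasing when $\alpha\ge2$. When $\alpha<2$, it has a unique interior minimizer with the stated properties.

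For the exponential profile, $V(s)=\int_{s-1}^s\log|1-\rho^w|\,dw$. Hence $V(0)<0$ and $V'(s)=\log\frac{\rho^s-1}{1-\rho^{s-1}}$. This function has a positive derivative, and it vanishes at $\rho^\theta=2\rho/(\rho+1)$.

By Lemma \ref{lem:asym}, $U(j+\frac12)\le\log v_j\le\max_{[j,j+1]}U$. So there are points $s_j\in[j/K,(j+1)/K]$ with
\begin{equation}\label{eq:vj}
\log v_j=KV(s_j)+O(\log K),\qquad1\le j\le K-1 .
\end{equation}
From the definition of $\Lambda$,
\[
\log\Lambda=\max_{0\le i\le j\le K-1}(\log v_i-\log v_j)+O(\log K).
\]
In case (i), $V$ is nonnegative and increasing, so the maximum is $O(\log K)$. In case (ii), $V\le0$ on $[0,\theta]$ and $V$ increases on $[\theta,1]$. Hence $V(s)-V(s')\le|V(\theta)|$ whenever $s\le s'$, and also $-V(s')\le|V(\theta)|$. The maximum is therefore at most $K|V(\theta)|+O(\log K)$. The choice $i=0$, $j=\lfloor\theta K\rfloor$ gives the matching lower bound.
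\eproof

\subsection{Proof of Theorem \ref{theo:blind}}\label{proof:blind}
\Proof
Fix a compact interval $I\subset(0,1)$ that contains a fixed neighborhood of $\theta$ and of all the values $k/K$. Choose $\nu>0$ with $V''\ge2\nu$ on $I$. Put $j_0=\lfloor\theta K\rfloor$ and
\[
M=e^{U(\theta K)}=e^{KV(\theta)+O(\log K)}=o(\eps).
\]

\noindent{\bf Step 1: the heights.}
Integrating the estimate for $U'$ in Lemma \ref{lem:asym} gives
\begin{equation}\label{eq:diff}
U(t)-U(t')=K\big(V(t/K)-V(t'/K)\big)+O(|t-t'|/K),\qquad t,t'\in KI .
\end{equation}
We need three consequences.
\begin{itemize}
\item[(a)] $Me^{-U(k)}\to e^{-z^2/2}$. This follows from Taylor's formula when $z$ is finite, and from $V''\ge2\nu$ otherwise.
\item[(b)] $v_{j_0}\sim v_{j_0+1}\sim\min_{j\ge1}v_j\sim M$. Indeed, $U'=O(1/K)$ within bounded distance of $\theta K$, which handles $j_0$ and $j_0+1$. For $s\in I$,
\[
U(Ks)-\log M\ge\nu K(s-\theta)^2-O(|s-\theta|)\ge-O(1/K).
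\]
So $v_j\ge e^{U(j+1/2)}\ge(1-o(1))M$ when $j+\frac12\in KI$. By \eqref{eq:vj}, all other heights are exponentially larger than $M$.
\item[(c)] The sum of the $v_j$, over all $j$ within distance $2$ of the segment from $\theta K$ to $k$, is $O(\sqrt K\,e^{U(k)})$. Indeed, for $t$ in this segment we have $V'(t/K)(k-t)\ge0$. So \eqref{eq:diff} gives $U(t)\le U(k)-\nu(k-t)^2/K+O(1)$. Since $U'$ is bounded on $KI$, summing this Gaussian bound proves the claim.
\end{itemize}

\noindent{\bf Step 2: the interlacing interval.}
Write $y_j=x(\tau_j)$ with $\tau_j\in(j,j+1)$. Then $\pi\cot\pi\tau_j=-U'(\tau_j)$, so for $j=k-1,k$,
\begin{equation}\label{eq:tau}
\tau_j=j+\frac12+\frac1\pi\arctan\frac{V'(j/K)}\pi+O(1/K).
\end{equation}
The interval $J=[\tau_{k-1},\tau_k]$ therefore has length $1+o(1)$ and stays a fixed distance away from $k\pm1$. On $J$ we have $U=U(k)+O(1)$. If $z$ is finite, the endpoints of $J$ are $k\pm\frac12+o(1)$, and $U=U(k)+o(1)$ on $J$.

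Put $\Delta=\mu_{k-1}-\mu_k$. On $J$, the derivative of $1/x(t)$ has size of order $p_k/K$ and is constant up to a factor $1+o(1)$. It therefore equals $-(1+o(1))\Delta$. Since $\eps=o(1/K)$, for $t^*\in J$ we get
\begin{equation}\label{eq:convert}
\frac1{q_k}=(1+O(\eps))\,x(t^*)\quad\Longrightarrow\quad\frac{q_k-p_k}\Delta=k-t^*+o(1).
\end{equation}

\noindent{\bf Step 3: the upper bound.}
Let $q\in\cU(p,\eps)$; all estimates in this step are uniform in $q$. Let $\psi$ be the map of Lemma \ref{lem:psi} for $\mu(p)$ and $\mu(q)$, and set $\Psi=R_q\circ\psi-R_p$. By \eqref{eq:key} and that lemma, almost everywhere
\[
|\Psi'|\le\eta\,|R_p'|,\qquad\eta=e^{2K\eps}-1=o(K^{-1/2}).
\]
So $\Psi$ varies by at most $\eta(v_{j-1}+v_j)$ on $[y_{j-1},y_j]$.

The heights of $q$ are positive, which means that $(-1)^j\Psi(y_j)\ge-v_j$. For $j=j_0$ and $j=j_0+1$ these inequalities bound $\Psi$ from opposite sides. With (b) they give $|\Psi(y_{j_0})|\le(1+o(1))M$. By (c) it follows that
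\[
|\Psi|\le(1+o(1))M+o(1)\,e^{U(k)}\quad\text{on }[y_{k-1},y_k].
\]
By interlacing for $q$, we have $1/q_k=\psi(x(t^*))$ for some $t^*\in J$. Then $R_p(x(t^*))=-\Psi(x(t^*))$. Using (a) and Step 2, we obtain $|\sin\pi t^*|\le e^{-z^2/2}+o(1)$. The location of $J$ now implies, for finite and for infinite $z$,
\[
|t^*-k|\le\frac1\pi\arcsin\big(e^{-z^2/2}\big)+o(1).
\]
Since $\psi(x)=(1+O(\eps))x$, \eqref{eq:convert} proves the upper bound.

\medskip\noindent{\bf Step 4: the lower bound.}
We may assume that $z$ is finite. Fix $\chi\in(0,1)$ and let $c=\pm\chi M$. By (b) and Theorem \ref{theo:twins}, both $c$-twins exist and have distinct entries when $K$ is large. They lie in $\cU(p,\eps)$, because their spectra are at distance $|\log(1-c)|=O(M)$ from $\mu(p)$.

By \eqref{eq:twin} and interlacing, $(1-c)/q_k=x(t^*)$, where $t^*\in J$ solves $R_p(x(t^*))=c$. Hence $\sin\pi t^*=\pm\chi e^{-z^2/2}+o(1)$. The two resulting values of $t^*$ differ by $\frac2\pi\arcsin(\chi e^{-z^2/2})+o(1)$. Apply \eqref{eq:convert} and let $\chi\uparrow1$.
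\eproof

\end{document}
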